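# A Short Proof of Private Online-to-Batch Conversion for Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Tran and Cutkosky (2022) showed that, on smooth losses, every online learner with $O(\sqrt T)$ regret yields a single-pass private optimizer with the optimal rate $\tilde O(1/\sqrt T+\sqrt d/\epsilon T)$. We give a short, elementary proof of their main theorem. It covers the same algorithm, norms, weights and noise distributions, with slightly better constants. The proof studies only the vectors handed to the learner. A one-line recursion gives their joint density, and hence privacy. A single bound on their mean squared error gives both accuracy claims.

## 1 Introduction

In stochastic convex optimization (SCO), we are given independent samples $Z=(z_1,\dots,z_T)$ from an unknown distribution $P_z$ and asked to solve
$$\min_{x\in W}\ \mathcal L(x)=\mathbb E_{z\sim P_z}[\ell(x,z)]$$
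over a convex set $W\subseteq\mathbb R^d$. When the samples describe individuals, the answer should also be differentially private. The best possible suboptimality in the Euclidean setting is then $\tilde O(1/\sqrt T+\sqrt d/\epsilon T)$ (Bassily et al., 2019), and linear time suffices for smooth losses (Feldman et al., 2020).

Zhang et al. (2022) reach this rate by a reduction from online learning. They combine the anytime online-to-batch conversion of Cutkosky (2019) with tree aggregation (Dwork et al., 2010; Chan et al., 2011) of gradient differences. Their main theorem allows an arbitrary learner, a non-Euclidean norm, and non-Gaussian noise whose scale depends on the run.

Related analyses cover only part of this setting. Han et al. (2022) aggregate gradient differences in a tree for a Frank–Wolfe method, and Choquette-Choo et al. (2024) do so for an accelerated Euclidean method. The privacy theorems for adaptive streams of Denisov et al. (2022, Theorem 2.1) and Zhang et al. (2024, Theorem 4.3) concern Gaussian noise with scales fixed in advance. The original proof is the only one we know of the full statement.

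Our goal is to prove that statement with less machinery. We keep the original split of the suboptimality into regret and estimation error, and make three simplifications.

1. **No auxiliary mechanisms.** The original proof defines a mechanism for each tree node, proves a composition theorem for mechanisms that read prescribed subsets of the data, verifies its hypothesis, and rebuilds the learner's inputs through a dyadic partition. We instead read the density of those inputs directly from the recursion (2).
2. **No auxiliary learner.** The original proof obtains a martingale inequality by running follow-the-regularized-leader against a random comparator and citing its regret bound. It then treats sampling error and privacy noise separately. We bound the total error once, using an inequality obtained by completing a square.
3. **One increment bound.** The sensitivity and variance estimates become a single triangle inequality, read in two normed spaces.

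The tools themselves are known. Lemma 1 is due to Cutkosky (2019), and Lemma 2 abstracts a calculation of Zhang et al. (2022). Lemma 7 is the duality between strong convexity and smoothness (Kakade et al., 2012), whose use for martingales is classical (Pisier, 1975; Juditsky and Nemirovski, 2008). The indexing in (2) is that of Fenwick (1994). Integrating out one round at a time is the usual argument behind Rényi composition (Mironov, 2017; Feldman and Zrnic, 2021), and it also underlies the original proof. All of these steps are proved below.

### 1.1 Preliminaries

**Problem setup.** Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. The objective $\mathcal L$ is convex, has a minimizer $x^*\in W$, and satisfies $\nabla\mathcal L(x)=\mathbb E_z\nabla\ell(x,z)$. Write $n(x,z)=\nabla\ell(x,z)-\nabla\mathcal L(x)$. The assumptions are those of Zhang et al. (2022). In Assumptions 2–6, $x$ and $x'$ range over $W$.

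- **Assumption 1.** $\|x'\|^2\ge\|x\|^2+\langle g,x'-x\rangle+\frac\lambda2\|x'-x\|^2$ for all $x,x'\in\mathbb R^d$ and $g\in\partial\|x\|^2$.
- **Assumption 2.** $\|x-x'\|\le D$.
- **Assumption 3.** $\|\nabla\ell(x,z)\|_*\le G$ for every $z$.
- **Assumption 4.** $\|\nabla\ell(x,z)-\nabla\ell(x',z)\|_*\le H\|x-x'\|$ for every $z$.
- **Assumption 5.** $\mathbb E_z\|n(x,z)\|_*^2\le\sigma_G^2$.
- **Assumption 6.** $\mathbb E_z\|n(x,z)-n(x',z)\|_*^2\le\sigma_H^2\|x-x'\|^2$.

We take $G>0$, since otherwise all gradients vanish and the data play no role.

**Differential privacy.** For $\alpha>1$, the Rényi divergence is
$$D_\alpha(P\|Q)=\tfrac1{\alpha-1}\log\mathbb E_Q[(dP/dQ)^\alpha]$$
if $P\ll Q$, and is infinite otherwise. An algorithm is *$(\alpha,\epsilon)$-RDP* if its output laws on any two datasets differing in one entry have divergence at most $\epsilon$ (Mironov, 2017). The only property of $D_\alpha$ that our proof cites is data processing: applying the same measurable map to both outputs cannot increase it (van Erven and Harremoës, 2014).

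**Definition 1** (Zhang et al., 2022). A law $\mathcal D$ on $\mathbb R^d$ is a *$(V,\alpha)$-RDP distribution* if $R\sim\mathcal D$ satisfies $\mathbb ER=0$, $\mathbb E\|R\|_*^2\le V$, and
$$D_\alpha(\mu+\sigma R\,\|\,\mu'+\sigma R)\le\alpha r^2/2\quad\text{whenever } r,\sigma>0\text{ and }\|\mu-\mu'\|_*\le r\sigma .$$

## 2 Differentially Private Online-to-Batch

In this section we recall the conversion and establish its guarantees. In round $t$, an online learner $\mathcal A$ plays $w_t\in W$ and is then shown a linear loss $\langle y_t,\cdot\rangle$. Its regret is
$$\mathrm{Regret}_T(u)=\sum_{t=1}^T\langle y_t,w_t-u\rangle .$$
The point $w_t$ may be any measurable function of $y_1,\dots,y_{t-1}$ and an independent random seed.

Fix $k\ge1$ and $\rho>0$, and put
$$\beta_t=t^k,\qquad \beta_{1:t}=\sum_{i=1}^t\beta_i,\qquad c_t=(k+1)t^{k-1},\qquad m=\log_2(2T).$$
Comparison with an integral gives $\beta_{1:t}\ge t^{k+1}/(k+1)$.

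Let $b(t)$ be the largest power of two dividing $t$, and let $t^-=t-b(t)$. Define $I_0=\emptyset$ and $I_t=I_{t^-}\cup\{t\}$. Thus $I_t$ lists the partial sums of the binary expansion of $t$, as in $I_{13}=\{8,12,13\}$. In particular, $|I_t|\le m$ for $t\le T$.

> **Algorithm 1** (Zhang et al., 2022). Start with $x_0=g_0=0$. For $t=1,\dots,T$:
>
> 1. Receive $w_t$ from $\mathcal A$ and set $x_t=(\beta_{1:t-1}x_{t-1}+\beta_tw_t)/\beta_{1:t}$.
> 2. Set $\delta_t=\beta_t\nabla\ell(x_t,z_t)-\beta_{t-1}\nabla\ell(x_{t-1},z_t)$ and $g_t=g_{t-1}+\delta_t$.
> 3. Draw a fresh $R_t\sim\mathcal D$ and set $\gamma_t=\sum_{i\in I_t}\sigma_iR_i$, where
> $$\sigma_t=\frac{2\sqrt m\,c_t}{\rho}\Big(G+H\max_{i\le t}\|w_i-x_{i-1}\|\Big).\tag{1}$$
> 4. Give $\mathcal A$ the loss vector $y_t=g_t+\gamma_t$.

Terms multiplied by $\beta_0=\beta_{1:0}=0$ are omitted. As in the original, the accuracy bounds assume $\|w_i-x_{i-1}\|\le D$. Assumption 2 implies this for $i\ge2$, and also for $i=1$ when $0\in W$.

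We use two deterministic properties of the averaging step, both proved in Appendix A. The first relates suboptimality to regret.

**Lemma 1** (Cutkosky, 2019). *For every $u\in W$,*
$$\beta_{1:T}\big(\mathcal L(x_T)-\mathcal L(u)\big)\le\sum_{t=1}^T\beta_t\langle\nabla\mathcal L(x_t),w_t-u\rangle .$$

The second says that a bounded Lipschitz function changes slowly along the iterates.

**Lemma 2.** *Let $\varphi$ map $W$ into a space with norm $|\cdot|$, and suppose that $|\varphi(x)|\le a$ and $|\varphi(x)-\varphi(x')|\le h\|x-x'\|$ on $W$. Then*
$$|\beta_t\varphi(x_t)-\beta_{t-1}\varphi(x_{t-1})|\le c_t\big(a+h\|w_t-x_{t-1}\|\big).$$

Taking $\varphi(x)=\nabla\ell(x,z)$ bounds the sensitivity of $\delta_t$. Taking $\varphi(x)=n(x,\cdot)$, viewed as an element of $L^2(P_z)$, bounds its variance.

**Convergence.** Let $e_t=y_t-\beta_t\nabla\mathcal L(x_t)$ be the total error in the learner's input. Lemma 1 and Assumption 2 give
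$$\beta_{1:T}\big(\mathcal L(x_T)-\mathcal L(x^*)\big)\le\mathrm{Regret}_T(x^*)+D\sum_{t=1}^T\|e_t\|_* .$$
For each fixed $t$, the error is a sum of at most $t+m$ martingale differences. This yields the next bound, proved in Appendix A. We abbreviate
$$S=\sigma_G+D\sigma_H,\qquad N=\frac{\sqrt{2V}\,(G+DH)\log_2(2T)}{\rho}.$$

**Lemma 3.** *Under Assumptions 1–6, if $\mathcal D$ is a $(V,\alpha)$-RDP distribution, then for every $t\le T$,*
$$\mathbb E\|e_t\|_*^2\le M_t^2:=\frac{2c_t^2}{\lambda}\big(tS^2+2N^2\big)=\frac{4(k+1)^2t^{2k}}{\lambda}\Big(\frac{S^2}{2t}+\frac{N^2}{t^2}\Big).$$

**Privacy.** Set $y_0=0$. Since $I_t=I_{t^-}\cup\{t\}$, the learner's inputs satisfy
$$y_t=y_{t^-}+\sum_{t^-<i\le t}\delta_i+\sigma_tR_t.\tag{2}$$
Given the earlier inputs, $y_t$ is therefore a shifted and scaled copy of $\mathcal D$. The shift involves the record $z_q$ only if $t^-<q\le t$, which happens in at most $m$ rounds. Appendix B turns this observation into the following guarantee.

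**Theorem 4.** *Under Assumptions 3 and 4, if $\mathcal D$ is a $(V,\alpha)$-RDP distribution, then releasing the whole sequence $(w_t,x_t,y_t)_{t\le T}$ is $(\alpha,\alpha\rho^2/2)$-RDP.*

**Main result.** We can now prove the main theorem of Zhang et al. (2022).

**Theorem 5.** *Let Assumptions 1–6 hold and let $\mathcal D$ be a $(V,\alpha)$-RDP distribution. For every learner and every $k\ge1$, Algorithm 1 is $(\alpha,\alpha\rho^2/2)$-RDP and satisfies*
$$\mathbb E[\mathcal L(x_T)-\mathcal L(x^*)]\le\frac{(k+1)\,\mathbb E[\mathrm{Regret}_T(x^*)]}{T^{k+1}}+\frac{2(k+1)^2D}{\sqrt\lambda}\Big(\frac{S}{\sqrt{2T}}+\frac NT\Big).\tag{3}$$
*Moreover, for every $t\le T$,*
$$\mathbb E\|g_t+\gamma_t\|_*^2\le2t^{2k}\left(G^2+\frac{4(k+1)^2}{\lambda}\Big(\frac{S^2}{2t}+\frac{N^2}{t^2}\Big)\right).\tag{4}$$

The original statement has $S/\sqrt T$ in (3), and has $S^2/t$ and leading factor $3$ in (4). It is otherwise identical, so Theorem 5 implies it.

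**Remark 6.** For the Euclidean norm, $\lambda=2$ and $\mathcal N(0,I)$ is a $(d,\alpha)$-RDP distribution for all $\alpha>1$ (Mironov, 2017). Suppose the learner has expected regret $O(D\hat G\sqrt T)$ whenever $\mathbb E\|y_t\|_2^2\le\hat G^2$ for all $t$, as tuned online gradient descent does. Take $k=1$ and $\sigma_G\le 2G$, and read $\hat G$ from (4). Then (3) gives the nearly optimal rate
$$O\left(\frac{D(G+D\sigma_H)}{\sqrt T}+\frac{\sqrt d\,D(G+DH)\log(2T)}{\rho T}\right).$$

*Proof of Theorem 5.* Privacy is Theorem 4.

For (3), note that the suboptimality is nonnegative, $\beta_{1:T}\ge T^{k+1}/(k+1)$, and $\mathbb E\|e_t\|_*\le M_t\le M_T$ by Lemma 3. Lemma 1 therefore gives
$$\frac{T^{k+1}}{k+1}\,\mathbb E[\mathcal L(x_T)-\mathcal L(x^*)]\le\mathbb E[\mathrm{Regret}_T(x^*)]+DTM_T .$$
Now substitute $M_T\le\frac{2(k+1)T^k}{\sqrt\lambda}\big(\frac S{\sqrt{2T}}+\frac NT\big)$.

For (4), we have $\|y_t\|_*\le t^kG+\|e_t\|_*$, so $\mathbb E\|y_t\|_*^2\le2t^{2k}G^2+2M_t^2$. ∎

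## 3 Conclusion

The guarantees of private online-to-batch conversion follow from the recursion (2) and one second-moment estimate. The binary tree enters only through two counts: each input contains at most $m$ noise terms, and each record affects at most $m$ conditional laws.

**Limitations:** We have simplified the analysis of an existing algorithm, so its smoothness requirement and logarithmic factor remain. We do not reprove the optimistic, strongly convex and parameter-free extensions of Zhang et al. (2022).

## A Proofs for Convergence (Section 2)

*Proof of Lemma 1.* Bound both $\mathcal L(x_{t-1})$ and $\mathcal L(u)$ from below by the tangent at $x_t$. Since $\beta_{1:t-1}x_{t-1}+\beta_tu-\beta_{1:t}x_t=\beta_t(u-w_t)$, we obtain
$$\beta_{1:t-1}\mathcal L(x_{t-1})+\beta_t\mathcal L(u)\ge\beta_{1:t}\mathcal L(x_t)-\beta_t\langle\nabla\mathcal L(x_t),w_t-u\rangle .$$
Sum over $t$ and telescope. ∎

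*Proof of Lemma 2.* The difference equals
$$(\beta_t-\beta_{t-1})\varphi(x_t)+\beta_{t-1}\big(\varphi(x_t)-\varphi(x_{t-1})\big).$$
For the first term, $0\le\beta_t-\beta_{t-1}\le kt^{k-1}\le c_t$. For the second, $x_t-x_{t-1}=\frac{\beta_t}{\beta_{1:t}}(w_t-x_{t-1})$ and $\beta_{t-1}\beta_t/\beta_{1:t}\le (k+1)t^{2k}/t^{k+1}=c_t$. The triangle inequality finishes the proof. ∎

**Lemma 7.** *Under Assumption 1, for a fixed $v\in\mathbb R^d$ and a mean-zero random vector $Y$,*
$$\mathbb E\|v+Y\|_*^2\le\|v\|_*^2+\tfrac2\lambda\,\mathbb E\|Y\|_*^2 .$$

*Proof.* We have $\|v\|_*^2=\max_x\{2\langle v,x\rangle-\|x\|^2\}$. If $\bar x$ attains the maximum, then $2v\in\partial\|\bar x\|^2$. Assumption 1 and the AM–GM inequality give, respectively,
$$\begin{aligned}
2\langle v,x\rangle-\|x\|^2&\le\|v\|_*^2-\tfrac\lambda2\|x-\bar x\|^2,\\
2\langle Y,x\rangle&\le2\langle Y,\bar x\rangle+\tfrac2\lambda\|Y\|_*^2+\tfrac\lambda2\|x-\bar x\|^2 .
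\end{aligned}$$
Add these, maximize over $x$, and take expectations. ∎

*Proof of Lemma 3.* Put $\xi_i=\beta_in(x_i,z_i)-\beta_{i-1}n(x_{i-1},z_i)$. The population gradients telescope, so
$$e_t=\sum_{i\le t}\xi_i+\sum_{i\in I_t}\sigma_iR_i .$$
Reveal the learner's seed and then $z_1,R_1,z_2,R_2,\dots$, adding each term as it becomes known. The quantities $w_i,x_i,x_{i-1},\sigma_i$ are determined before $z_i$ is revealed. Hence every term has conditional mean zero.

Apply Lemma 2 to $\varphi(x)=n(x,\cdot)$ with the norm $|f|=(\mathbb E_z\|f(z)\|_*^2)^{1/2}$. Assumptions 5 and 6 allow $a=\sigma_G$ and $h=\sigma_H$. Each of the $t$ terms $\xi_i$ therefore has conditional second moment at most $c_t^2S^2$.

By (1), each of the at most $m$ noise terms has conditional second moment at most
$$4mVc_t^2(G+DH)^2/\rho^2=2c_t^2N^2/m .$$
Applying Lemma 7 conditionally, once per term, gives $\mathbb E\|e_t\|_*^2\le\frac2\lambda c_t^2(tS^2+2N^2)$. ∎

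## B Proofs for RDP (Section 2)

We first check that $\mathcal D$ has a positive density. By Definition 1, any two translates of $\mathcal D$ have finite divergence, so they share their null sets. By Tonelli's theorem, $\int\mathcal D(A-\mu)\,d\mu$ is the Lebesgue measure of a Borel set $A$. Thus $\mathcal D$ and Lebesgue measure have the same null sets.

*Proof of Theorem 4.* Let $Z$ and $Z'$ differ only in entry $q$, and set
$$J=\{t\le T:\ t^-<q\le t\}.$$
Each $t\in J$ is the unique multiple of $b(t)$ in $[q,q+b(t))$, so it is determined by $b(t)$. At most $m$ powers of two lie in $[1,T]$, and hence $|J|\le m$.

Fix the learner's seed and any values of $y_1,\dots,y_{t-1}$. These determine $w_i,x_i,\sigma_i$ for all $i\le t$, without reference to the data. The increments $\delta_i$ and $\delta_i'$ computed from $Z$ and $Z'$ then agree for $i\ne q$.

By (2), the conditional densities $p_t$ and $p_t'$ of $y_t$ under the two datasets are those of $\mu_t+\sigma_tR$ and $\mu_t'+\sigma_tR$, where $\mu_t=\mu_t'$ unless $t\in J$. For $t\in J$, Lemma 2 with $\varphi=\nabla\ell(\cdot,z_q)$ and with $\varphi=\nabla\ell(\cdot,z_q')$ gives
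$$\|\mu_t-\mu_t'\|_*=\|\delta_q-\delta_q'\|_*\le2c_q\big(G+H\|w_q-x_{q-1}\|\big)\le\frac{\rho}{\sqrt m}\,\sigma_t .$$
The last step uses (1) and $q\le t$. By Definition 1, for every value of $y_1,\dots,y_{t-1}$,
$$\int p_t^\alpha\,(p_t')^{1-\alpha}\,dy_t\le\exp\Big((\alpha-1)\frac{\alpha\rho^2}{2m}\,\mathbf 1\{t\in J\}\Big).$$

The joint densities of $(y_1,\dots,y_T)$ are $p=\prod_tp_t$ and $p'=\prod_tp_t'$. Integrate out $y_T$, then $y_{T-1}$, and so on. Since $|J|\le m$, this yields
$$\int p^\alpha(p')^{1-\alpha}\le\exp\big((\alpha-1)\alpha\rho^2/2\big).$$

The seed has the same law under both datasets. Averaging over it shows that the two laws of $(\text{seed},y_1,\dots,y_T)$ have divergence at most $\alpha\rho^2/2$. The released sequence is a fixed function of this tuple, so data processing completes the proof. ∎
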